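\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Ex}{Ex}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\Q}{\mathscr{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcounter{run}
\newenvironment{running}
 {\stepcounter{run}\par\medskip\noindent\emph{Example 1.\arabic{run}.}\ }
 {\hfill$\lozenge$\par\medskip}
\newenvironment{proofof}[1]
 {\par\medskip\noindent\textbf{Proof of #1.}\ }{\qed\par\medskip}

\begin{document}
\title{Inference with Choice Functions\\ Without the Cartesian Product}
\author{Claude}
\date{Autonomous unpublished manuscript}
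\titlerunning{Inference with Choice Functions Without the Cartesian Product}
\institute{}
\maketitle

\begin{abstract}
We consider the problem of deducing new choices from observed ones by natural
extension. The test of Decadt, De Bock and De Cooman (2020) runs through the
Cartesian product of the assessed option sets, which has $a^n$ elements for $n$
sets of $a$ options. We replace this product by an alternating sum of $2^n$
terms. If the sets span a space of dimension at most three, each term can be
computed in polynomial time. In dimension four, the cost grows by a factor
$(na)^{O(\sqrt n)}$. The number of states and the size of the new decision
problem are unrestricted. Under the Exponential Time Hypothesis, these exponents
have the optimal order, and from dimension five onwards so has the exponent of
the original test. We also determine, for every bound on the dimension and on
$a$, whether the problem is polynomial or coNP-complete.
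\end{abstract}

\section{Introduction}\label{sec:intro}
A decision maker who knows her probabilities can rank all her options by expected
utility. With less information, she may be able to discard an option without
being able to say which of the remaining ones is better. Coherent choice
functions describe such behaviour \cite{DBDC18,DBDC19,SSK}, and their natural
extension tells us which further options she is then committed to discard.

Decadt, De Bock and De Cooman \cite{DDD} turned natural extension into a finite
computation. Each observed rejection gives a set $A_j$ of options, at least one
of which is preferred to zero. Their main theorem answers a query by solving
linear feasibility problems for every tuple in the product of these sets. They
also give rules that can shrink the product, and Decadt, Erreygers and De Bock
\cite{DED} develop this approach further. The same product appears in the
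corresponding algorithm for E-admissibility \cite{Eadm}. To our knowledge, no
better worst-case bound than the size of the product has been published for
general queries, even with three states.

We determine when the product can be avoided. The deciding quantity is the
\emph{rank} of the assessment: the dimension of the space spanned by those $A_j$
that are not singletons. It never exceeds the number of states. Suppose that
there are $n$ such sets, with $N$ options in total. Up to factors that are
polynomial in the input length $L$, we answer any query in time $2^n$ in rank
three, and in time $2^nN^{O(\sqrt n)}$ in rank four. The Exponential Time
Hypothesis excludes running times $2^{o(n)}\poly(L)$ in rank three,
$f(n)L^{o(\sqrt n)}$ in rank four and $f(n)L^{o(n)}$ in rank five, for every
computable $f$. The reason for this threshold is geometric. A query in rank $r$
concerns a polytope of dimension at most $r-1$. The graph of a three-dimensional
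polytope is planar, whereas that of a four-dimensional polytope can be complete.

Section~\ref{sec:setting} recalls natural extension and the test of \cite{DDD}.
In Section~\ref{sec:free} we put this test in geometric form, and in
Section~\ref{sec:count} we replace it by an alternating sum.
Section~\ref{sec:poly} shows how to compute the terms of this sum, which leads to
our main theorem in Section~\ref{sec:alg}. Section~\ref{sec:lower} contains the
lower bounds and Section~\ref{sec:conc} some open questions. The proofs are
gathered in the appendix.

\section{Choice functions and natural extension}\label{sec:setting}
We use the notation of \cite{DDD}. The set of states $\X$ is finite, and an
\emph{option} is an element of $\V:=\R^{\X}$. Options are ordered pointwise, and
$\V_{>0}$ consists of the non-zero options $u\geq0$. The finite subsets of $\V$,
called \emph{option sets}, form the set $\Q$. We write $A-u:=\{v-u:v\in A\}$, and
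$\R^{m,+}$ for the set of non-zero vectors in $\R^m$ with non-negative entries.

\begin{definition}[\cite{DBDC18}]
A set $K\subseteq\Q$ is \emph{coherent} if $\{0\}\notin K$, if $\{u\}\in K$ for
all $u\in\V_{>0}$, and if for all $A,B\in K$ it contains $A\setminus\{0\}$, every
finite superset of $A$, and every set
\[
\{\lambda_1(u,v)u+\lambda_2(u,v)v:u\in A,\ v\in B\}
\quad\text{with}\quad(\lambda_1,\lambda_2)\colon A\times B\to\R^{2,+}.
\]
An \emph{assessment} is a set $\A\subseteq\Q$. It is \emph{consistent} if some
coherent $K$ includes it. We let $\Ex(\A)$ be the intersection of all such $K$,
and $\Ex(\A):=\Q$ if there are none.
\end{definition}

A choice function $C$ assigns to every $A\in\Q$ the subset $C(A)$ of options that
are not rejected. The coherent ones are those of the form
$A\mapsto\{u\in A:(A-u)\setminus\{0\}\notin K\}$ with $K$ coherent. Observed
choices are recorded in a choice function $C$ that rejects nothing from the sets
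that were not observed. It is consistent if some coherent choice function makes
all of its rejections, and the one among these that rejects least is its natural
extension $\Ex(C)$. Let
$\A_C:=\{C(A)-u:A\in\Q,\ u\in A\setminus C(A)\}$. By \cite[Section~4]{DDD}, $C$
is consistent if and only if $\A_C$ is, an assessment $\A$ is consistent if and
only if $\emptyset\notin\Ex(\A)$, and for consistent $C$ we have
\begin{equation}\label{eq:choice}
\Ex(C)(A)=\{u\in A:(A-u)\setminus\{0\}\notin\Ex(\A_C)\}.
\end{equation}
Everything therefore comes down to \emph{queries} of the form `is
$S\in\Ex(\A)$?'. The theorem that we set out to improve answers them as follows.

\begin{theorem}[{\cite[Section~5]{DDD}}]\label{th:old}
Let $\A=\{A_1,\dots,A_m\}\subseteq\Q$ and $S\in\Q$. Then $S\notin\Ex(\A)$ if and
only if $S\cap\V_{>0}=\emptyset$ and, when $m\geq1$, some tuple
$(u_1,\dots,u_m)\in A_1\times\dots\times A_m$ satisfies
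$\sum_j\lambda_ju_j\not\leq s$ for all $\lambda\in\R^{m,+}$ and all
$s\in S\cup\{0\}$.
\end{theorem}

\begin{running}
Three horses run a race, and a generous bookmaker offers the bets
$u_1:=(3,-1,-1)$, $u_2:=(-1,3,-1)$ and $u_3:=(-1,-1,3)$. Whenever an expert could
take one of two given bets or abstain, she rejected abstaining. The assessment
thus consists of $A_1:=\{u_1,u_2\}$, $A_2:=\{u_2,u_3\}$ and $A_3:=\{u_1,u_3\}$.
Must she also reject abstaining when the available bets are $s_1:=(1,1,-1)$ and
$s_2:=(-1,1,1)$? This is the query $S:=\{s_1,s_2\}$.
\end{running}

In statements about running times, all options have rational entries, and $L$ is
the bit length of the input $A_1,\dots,A_m,S$.

\section{Free transversals}\label{sec:free}
Singletons in $\A$ express ordinary pairwise preferences. They do not enlarge the
product in Theorem~\ref{th:old}, and we do not want to pay for them either. So we
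number the sets in such a way that $A_1,\dots,A_n$ are those with at least two
elements, and we let $W$ be the union of the others. We put
\[
P:=A_1\cup\dots\cup A_n,\qquad N:=|P|,\qquad r:=\dim\lin(P),
\]
and call $r$ the \emph{rank} of $\A$. We have $r\leq|\X|$, but the rank can be
much smaller. For instance, if all observed choices were among mixtures of five
fixed investments, then $\A_C$ has rank at most four, however many states there
are. Neither $W$ nor $S$ needs to lie in $\lin(P)$.

\begin{definition}
A set $U\subseteq P$ is \emph{free} if no linear combination of $U\cup W$ with
non-negative coefficients, not all zero, is less than or equal to an element of
$S\cup\{0\}$. It is a \emph{transversal} if it meets each of $A_1,\dots,A_n$.
\end{definition}

Subsets of free sets are free. Freeness can be tested in polynomial time, by
solving at most $|S|+1$ linear feasibility problems \cite[Section~7]{DDD}.

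Some queries are \emph{trivial}. By Theorem~\ref{th:old}, $S\in\Ex(\A)$ if $S$
meets $\V_{>0}$, if $\emptyset\in\A$, or if the empty set is not free. If none of
these holds and $n=0$, then $S\notin\Ex(\A)$. Until the end of
Section~\ref{sec:poly}, we assume that the query is not trivial.

\begin{proposition}\label{prop:trans}
We have $S\notin\Ex(\A)$ if and only if there is a free transversal. In that case
there is a non-empty one with at most $n$ elements.
\end{proposition}

Rescaling an option by a positive number does not affect freeness, so we can
lower the dimension by one. For every affinely independent $T\subseteq P$ with
$1\leq|T|\leq r$, take the point of the affine hull $\aff(T)$ that is nearest to
the origin. Let $\Pi$ be the set of non-zero points obtained in this way, so that
$|\Pi|\leq N^r$. For $p\in\Pi$, let
\[
P_p:=\{u\in P:p\cdot u>0\},\qquad \bar u:=\frac{u}{p\cdot u},\qquad
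Y_p:=\{\bar u:u\in P_p\}.
\]
The \emph{slice} $Y_p$ lies in the affine space
$E_p:=\{z\in\lin(P):p\cdot z=1\}$ of dimension $r-1$. Let $Z_p$ consist of all
$z\in E_p$ such that $tz+w\leq s$ for some $t>0$, some $s\in S\cup\{0\}$ and some
non-negative linear combination $w$ of $W$, possibly zero. We call a subset of
$Y_p$ \emph{free} if its convex hull misses $Z_p$.

\begin{proposition}\label{prop:slice}
Every non-empty free set $U\subseteq P$ is included in $P_p$ for some $p\in\Pi$.
For every $p\in\Pi$, a set $U\subseteq P_p$ is free if and only if
$\{\bar u:u\in U\}$ is free.
\end{proposition}

So we are looking for a polytope that contains a point from each of $n$ given
sets and stays clear of a forbidden region. We will use nothing about this region
except that freeness can be tested efficiently. This is why $S$, $W$ and $\X$ can
be arbitrarily large.

\begin{running}
Here $W=\emptyset$ and $r=3$. Since $s_1=(u_1+u_2)/2$ and $s_2=(u_2+u_3)/2$,
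neither $\{u_1,u_2\}$ nor $\{u_2,u_3\}$ is free. The entries of each $u_i$ sum to
one, so no non-zero non-negative combination is below zero. If
$\lambda_1u_1+\lambda_3u_3\leq s_1$, the third entry gives
$\lambda_1\geq1+3\lambda_3$, and the first then gives
$1\geq3\lambda_1-\lambda_3\geq3$. By symmetry $s_2$ is excluded as well, so
$\{u_1,u_3\}$ is free. So is $\{u_2\}$, by a similar check. As $\{u_1,u_3\}$ is a
transversal, the expert need not reject abstaining.
\end{running}

In the smallest cases, the geometric form already gives a fast test.

\begin{proposition}\label{prop:easy}
The existence of a free transversal can be decided in polynomial time if
$r\leq2$, and also if $r=3$ and every $A_j$ has at most two elements.
\end{proposition}

\section{Natural extension by counting}\label{sec:count}
A free transversal has to satisfy a geometric condition and a combinatorial one.
We now separate the two. The geometry is stored in a polynomial, and the
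combinatorics is handled by inclusion--exclusion.\footnote{This use of
inclusion--exclusion is a standard device in exact algorithms; see Karp
\cite{Karp} and Bj\"orklund, Husfeldt and Koivisto \cite{BHK}.} By a
\emph{support} of a polynomial in variables $x_y$ we mean the set of indices $y$
that occur in one of its monomials with non-zero coefficient.

\begin{definition}
Let $Y$ be $P$ or a subset of a slice. A \emph{covering polynomial} for $Y$ is a
polynomial in $(x_y)_{y\in Y}$ with non-negative integer coefficients such that
every support is free, and every non-empty free subset of $Y$ with at most $n$
elements is included in a support.
\end{definition}

For $J\subseteq\{1,\dots,n\}$, let $\chi_J\in\{0,1\}^P$ be zero on
$\bigcup_{j\in J}A_j$ and one elsewhere.

\begin{theorem}\label{th:count}
Let $\Phi$ be a covering polynomial for $P$. Then $S\in\Ex(\A)$ if and only if
\begin{equation}\label{eq:sum}
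\sum_{J\subseteq\{1,\dots,n\}}(-1)^{|J|}\,\Phi(\chi_J)=0.
\end{equation}
\end{theorem}

The sum has $2^n$ terms, whatever the sizes of the option sets. This is never
more than the number of tuples in Theorem~\ref{th:old}.

\begin{running}
Write $x_i$ for the variable of $u_i$. Then $\Phi=x_1x_3+x_2$ is a covering
polynomial. Only $J=\emptyset$ and $J=\{3\}$ contribute to the sum, which equals
$2-1\neq0$. Now add the bet $s_3:=(u_1+u_3)/2$ to $S$. The non-empty free sets
are then the three singletons, so we can take $\Phi=x_1+x_2+x_3$. The sum becomes
$3-1-1-1=0$. With $s_1$, $s_2$ and $s_3$ on offer, the expert must reject
abstaining.
\end{running}

\section{Covering polynomials in low rank}\label{sec:poly}
Theorem~\ref{th:count} is only useful if $\Phi$ can be evaluated without listing
its monomials. By Proposition~\ref{prop:slice}, we can work in one slice at a
time. For a set $Q$ of points, we write $x^Q:=\prod_{y\in Q}x_y$.

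First let $Y$ be a subset of a slice that lies in a plane. We define
\[
\Phi_Y:=\sum_R x^{Y\cap R},
\]
where $R$ runs through the distinct convex hulls of non-empty free subsets of
$Y$. A convex polygon can be built from triangles around one of its vertices,
which allows for dynamic programming.\footnote{This is the classical way to
optimise over, or count, the convex polygons in a point set \cite{EORW,MRSW}.}

\begin{proposition}\label{prop:plane}
If $Y$ lies in a plane, then $\Phi_Y$ is a covering polynomial for $Y$. It can be
evaluated at any point of $\{0,1\}^Y$ in polynomial time.
\end{proposition}

Now let $r=4$, and let $Y$ be a slice that does not lie in a plane. Here we use
divide and conquer. The next lemma says that groups of points can be treated
independently when a convex set blocks the view between them.

\begin{lemma}\label{lem:split}
Let $K$ be a non-empty convex set, and let $U_1,\dots,U_c$ be pairwise disjoint
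finite sets outside $K$. Suppose that the segment $[y,z]$ meets $K$ whenever $y$
and $z$ belong to different sets $U_i$. Then
\[
\conv(K\cup U_1\cup\dots\cup U_c)=K\cup\bigcup_{i=1}^c\conv(K\cup U_i).
\]
\end{lemma}

The unknown polytope has a short cycle on its boundary that splits its vertices
fairly evenly. We try all possibilities for the vertices of this cycle and for
the supporting half-spaces along it. Once the points outside these half-spaces
are discarded, the points fixed so far block the view between the two
sides.\footnote{Trying all separators of an unknown solution is an idea that we
take from Hwang, Chang and Lee \cite{HCL} and from Marx and Pilipczuk \cite{MP}.
The latter use it for Voronoi diagrams and recurse on connected components, as we
do.}

To make this precise, let $\HH$ be the set of closed half-spaces whose boundary
plane is spanned by three points of $Y$. We define polynomials $\Psi(F,Q,k)$,
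where $F\subseteq Y$ is a free set with three-dimensional convex hull,
$Q\subseteq Y$, and $k\geq0$ is an integer. One can think of $F$ as the points
that are already fixed, and of $k$ as the number of points of $Q$ that may still
be needed.

A \emph{cut} for $(F,k)$ is a pair $(G,\GG)$, with $G\subseteq Y$ and
$\GG\subseteq\HH$, such that
\[
|G|,|\GG|\leq\sqrt{8(|F|+k)}\qquad\text{and}\qquad F':=F\cup G\text{ is free}.
\]
Given a cut, let $Q'$ be the set of points of $Q\setminus\conv F'$ that lie in
every half-space of $\GG$. Call two distinct points of $Q'$ \emph{adjacent} if the
segment between them misses $\conv F'$, and let $Q_1,\dots,Q_c$ be the connected
components of the resulting graph. We put $\Psi(F,Q,0):=x^{Q\cap\conv F}$ and,
for $k\geq1$,
\begin{equation}\label{eq:rec}
\Psi(F,Q,k):=\sum_{\text{cuts }(G,\GG)}x^{Q\cap\conv F'}
\prod_{i=1}^c\Psi\bigl(F',Q_i,\lfloor 2k/3\rfloor\bigr).
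\end{equation}
Finally, we let
\begin{equation}\label{eq:top}
\Phi_Y:=\sum_E\Phi_{Y\cap E}+\sum_F\Psi(F,Y,n),
\end{equation}
where $E$ runs through the planes spanned by points of $Y$, and $F$ through the
free sets of four affinely independent points of $Y$.

\begin{proposition}\label{prop:space}
The polynomial in \eqref{eq:top} is a covering polynomial for $Y$. It can be
evaluated at any point of $\{0,1\}^Y$ in time $N^{O(\sqrt n)}\poly(L)$ and
polynomial space.
\end{proposition}

\section{The resulting algorithm}\label{sec:alg}
Algorithm~\ref{alg:main} puts the pieces together. It leads to our main result.

\begin{algorithm}[ht]
\caption{Decide whether $S\in\Ex(\A)$, for $\A$ of rank at most four}
\label{alg:main}
\begin{algorithmic}[1]
\If{the query is trivial or Proposition~\ref{prop:easy} applies}
  \State \Return the answer given in Section~\ref{sec:free}
\EndIf
\State $\sigma\gets0$
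\ForAll{$J\subseteq\{1,\dots,n\}$ and $p\in\Pi$}
  \ForAll{$y\in Y_p$}
    \State $x_y\gets$ the product of $\chi_J(u)$ over all $u\in P_p$ with $\bar u=y$
  \EndFor
  \State $\sigma\gets\sigma+(-1)^{|J|}\,\Phi_{Y_p}(x)$
  \Comment{Proposition~\ref{prop:plane} or \ref{prop:space}}
\EndFor
\State \Return True if $\sigma=0$, and False otherwise
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Consider a finite assessment $\A$ of rank $r$, in which $n$ sets have two or more
elements, and let $N$ be the size of the union of these sets. For every finite
$\X$ and every $S\in\Q$, Algorithm~\ref{alg:main} decides whether $S\in\Ex(\A)$,
in polynomial space and in time
\begin{enumerate}
\item $\poly(L)$ if $r\leq2$, or if $r=3$ and no set in $\A$ has more than two
elements;
\item $2^n\poly(L)$ if $r=3$;
\item $2^nN^{O(\sqrt n)}\poly(L)$ if $r=4$.
\end{enumerate}
The degrees of the polynomials and the constant in the exponent are absolute.
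\end{theorem}

By \eqref{eq:choice}, one run checks the consistency of a choice function $C$,
and $|A|$ further runs compute $\Ex(C)(A)$.

For comparison, suppose that each of the $n$ sets has $a$ elements.
Theorem~\ref{th:old} then involves $a^n$ tuples. In rank three, our running time
depends on $a$ only through a polynomial of fixed degree. In rank four it is
$2^{n+O(\sqrt n\log n)}a^{O(\sqrt n)}\poly(L)$. The exponent of $a$ thus drops
from $n$ to $O(\sqrt n)$, and for every fixed $a$ the exponential factor is
$2^{n+o(n)}$.

\section{Limits to further improvement}\label{sec:lower}
The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, 3-SAT on
$\nu$ variables cannot be solved in time $O(2^{\delta\nu})$ \cite{IPZ}. Since
$r\leq|\X|$, a lower bound for $d$ states is also a lower bound for rank at most
$d$.

\begin{theorem}\label{th:lower}
The following hold for the problem of deciding whether $S\in\Ex(\A)$, even if
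$\A=\A_C$ for a consistent choice function $C$. Here $f$ is any computable
function.
\begin{enumerate}
\item The problem is coNP-complete for three states and assessed sets of size at
most three, and for four states and assessed sets of size at most two.
\item For three states, ETH excludes time $2^{o(n)}\poly(L)$. Moreover, an
algorithm with running time $c^n\poly(L)$, with $c\geq1$, would solve Set Cover
on $n$ elements in time $c^n$ times a polynomial.
\item For four states, ETH excludes time $f(n)L^{o(\sqrt n)}$.
\item For five states, ETH excludes time $f(n)L^{o(n)}$.
\end{enumerate}
Each statement remains true for every larger fixed number of states.
\end{theorem}

Parts 2 and 3 show that the exponents in Theorem~\ref{th:main} have the right
order.\footnote{Our proof of part 3 lifts a grid of gadgets to a paraboloid.
Giannopoulos and Knauer \cite{GK} used such a lifting, with different gadgets, to
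prove that finding a largest empty convex subset in space is W[1]-hard. Part 4
rests on the classical fact that cyclic polytopes are neighbourly
\cite{Ziegler}.} A base smaller than $2$ in rank three would refute the Set Cover
Conjecture of Cygan et al.\ \cite{SCC}. Part 4 shows that Theorem~\ref{th:main}
has to stop at rank four: in rank five, the running time $L^{O(n)}$ that comes
with Theorem~\ref{th:old} already has an exponent of optimal order. We also
obtain a complete list of the polynomial cases, provided that
$\mathrm{P}\neq\mathrm{NP}$.

\begin{corollary}\label{cor:dich}
Fix positive integers $d$ and $a$, and consider assessments of rank at most $d$
whose sets have at most $a$ elements. Deciding whether $S\in\Ex(\A)$ takes
polynomial time if $d\leq2$, $a=1$ or $(d,a)=(3,2)$. In all other cases it is
coNP-complete.
\end{corollary}

\section{Conclusion and future work}\label{sec:conc}
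The Cartesian product in the test for natural extension can be avoided up to rank
four, with no restriction on the new decision problem or on the number of
pairwise preferences. Two steps made this possible. Inclusion--exclusion removed
the requirement of meeting every assessed set, and the boundary structure of
low-dimensional polytopes allowed us to sum over free sets efficiently. Under
ETH, no comparable gain is possible in higher rank.

These are worst-case guarantees, and we have not implemented the algorithms. The
one for rank three is elementary, and it could be run after the simplifications
of \cite{DDD,DED}. In rank four our analysis hides a large constant in the
exponent, which would have to be reduced before the method can be used in
practice. It also remains open whether the base $2$ can be lowered in rank four
when all assessed sets are pairs; in that case we gain nothing over
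Theorem~\ref{th:old}. Finally, Lemma~\ref{lem:split} holds in every dimension,
so it may help with structured assessments of higher rank.

\section*{Appendix}

\begin{proofof}{Proposition~\ref{prop:trans}}
Repeating an entry of a tuple does not change the set of its combinations with
non-negative coefficients that are not all zero. A tuple $(u_1,\dots,u_m)$
therefore satisfies the condition in Theorem~\ref{th:old} if and only if the
transversal $\{u_1,\dots,u_n\}$ is free. Every transversal includes one of this
form, and subsets of free sets are free. As the query is not trivial, we have
$S\cap\V_{>0}=\emptyset$ and $n\geq1$, so both claims follow.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:slice}}
Let $U$ be non-empty and free. Then $0\notin\conv U$, so the point $p$ of
$\conv U$ nearest to the origin is non-zero, and $p\cdot u\geq p\cdot p>0$ for all
$u\in U$. By Carath\'eodory's theorem, $p$ is a convex combination with positive
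coefficients of an affinely independent set $T\subseteq U$. Taking the inner
product with $p$ shows that $T$ lies in the hyperplane
$\{z\in\lin(P):p\cdot z=p\cdot p\}$. Hence $|T|\leq r$. Also, $p$ is the point of
this hyperplane nearest to the origin, and $p\in\aff(T)$. So $p\in\Pi$ and
$U\subseteq P_p$.

Now let $p\in\Pi$ and $U\subseteq P_p$. Since the empty set is free, a
combination that violates the freeness of $U$ must give positive weight to an
element of $U$. The non-negative combinations of $U\cup W$ that do so are exactly
the options $tz+w$, with $t>0$, $z\in\conv\{\bar u:u\in U\}$ and $w$ a
non-negative combination of $W$. This proves the second claim.
\end{proofof}

For $r\leq4$, Gaussian elimination yields $\Pi$, and rational affine coordinates
on each $E_p$, in polynomial time. We use these coordinates from now on. By
Proposition~\ref{prop:slice}, a subset of $Y_p$ is free if and only if its
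preimage in $P_p$ is, so freeness in a slice can be tested in polynomial time.

\begin{proofof}{Proposition~\ref{prop:easy}}
By Proposition~\ref{prop:slice}, it is enough to decide for each $p\in\Pi$ whether
some free $U\subseteq Y_p$ meets all the sets
$B_j:=\{\bar u:u\in A_j\cap P_p\}$, $j\leq n$.

If $r\leq2$, then $Y_p$ lies on a line. Such a set $U$ then exists if and only if
there are $y,z\in Y_p$, possibly equal, such that $\{y,z\}$ is free and $[y,z]$
meets every $B_j$. We try all pairs.

Let $r=3$. For a finite planar set $U$ and any $o\in U$, we have
\[
\conv U=\bigcup_{y,z\in U}\conv\{o,y,z\}.
\]
Indeed, the ray from $o$ through any other point of $\conv U$ leaves $\conv U$ at
a point of a segment $[y,z]$ with $y,z\in U$. So a set $U$ that contains $o$ is
free if and only if $\{o,y,z\}$ is free for all $y,z\in U$. For each $o\in Y_p$,
form a Boolean formula with variables $b_y$, $y\in Y_p$. Its clauses are $b_o$,
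the disjunctions $\bigvee_{y\in B_j}b_y$, and $\neg b_y\vee\neg b_z$ for all
$y,z\in Y_p$, possibly equal, such that $\{o,y,z\}$ is not free. The satisfying
assignments describe exactly the required sets $U$ that contain $o$. If every
$A_j$ has at most two elements, this is an instance of 2-SAT, which can be solved
in polynomial time.
\end{proofof}

\begin{proofof}{Theorem~\ref{th:count}}
Consider a monomial of $\Phi$ with support $U$ and coefficient $\kappa>0$, and let
$I:=\{j\leq n:A_j\cap U=\emptyset\}$. The monomial is non-zero at $\chi_J$ if and
only if $J\subseteq I$. Its contribution to the sum in \eqref{eq:sum} is thus
$\kappa\sum_{J\subseteq I}(-1)^{|J|}$. This is $\kappa$ if $U$ is a transversal,
and zero otherwise. So the sum is non-zero if and only if some support is a
transversal.

Such a support is free, and then $S\notin\Ex(\A)$ by
Proposition~\ref{prop:trans}. Conversely, if $S\notin\Ex(\A)$, that proposition
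gives a non-empty free transversal with at most $n$ elements. It is included in a
support, which is then a transversal too.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:plane}}
If $R=\conv U$ with $U\subseteq Y$ free, then $Y\cap R$ includes $U$ and has
convex hull $R$. So $\Phi_Y$ is a covering polynomial. The terms in which $R$ is a
point or a segment can be listed directly.

List the vertices of a two-dimensional polygon $R$ counterclockwise as
$o,v_1,\dots,v_k$, starting with the lexicographically smallest. A sequence of
points of $Y$, with $k\geq2$, arises in this way if and only if
\begin{enumerate}
\item[(a)] every $v_i$ is lexicographically larger than $o$;
\item[(b)] $\det(v_i-o,v_{i+1}-o)>0$ for $1\leq i<k$;
\item[(c)] $\det(v_i-v_{i-1},v_{i+1}-v_i)>0$ for $1<i<k$.
\end{enumerate}
These conditions are clearly necessary. Conversely, by (a) the arguments of the
vectors $v_i-o$ lie in $(-\pi/2,\pi/2]$, and by (b) they increase strictly. The
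triangles $\conv\{o,v_i,v_{i+1}\}$ therefore fit together to form a simple
polygon. Its interior angles at $o$, $v_1$ and $v_k$ are less than $\pi$, and by
(c) so are the others. It is thus convex, with the given vertices.

Since $R$ is the union of these triangles, its vertex set is free if and only if
all the sets $\{o,v_i,v_{i+1}\}$ are. At a point $x\in\{0,1\}^Y$, the value of
$x^{Y\cap R}$ is the product of the corresponding values for the triangles.

Fix $x$ and $o$. Call $(v,w)\in Y^2$ \emph{admissible} if $v$ and $w$ are
lexicographically larger than $o$, $\det(v-o,w-o)>0$, and $\{o,v,w\}$ is free. For
admissible pairs, let
\[
\theta_o(v,w):=x^{Y\cap\conv\{o,v,w\}}\Bigl(1+\sum_t\theta_o(t,v)\Bigr),
\]
where the sum is over all $t$ such that $(t,v)$ is admissible and
$\det(v-t,w-v)>0$. These numbers can be computed in order of increasing argument
of $w-o$. By induction, $\theta_o(v,w)$ is the total contribution to $\Phi_Y(x)$ of
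the polygons whose list starts with $o$ and ends with $v,w$. Summing over $o$, $v$
and $w$ gives the contribution of all polygons. This takes $O(N^3)$ freeness
tests and $O(N^4)$ further arithmetic operations, and no count exceeds $2^N$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:split}}
The right-hand side is clearly included in the left-hand side. A point $v$ of the
left-hand side is a convex combination
\[
v=\alpha b+\sum_{u\in T}\alpha_uu,
\]
with $b\in K$, $\alpha\geq0$, $T\subseteq\bigcup_iU_i$ and all $\alpha_u>0$. Choose
one with $|T|$ minimal. Suppose that $y,z\in T$ belong to different sets $U_i$.
Then $b':=\mu y+(1-\mu)z\in K$ for some $\mu\in(0,1)$. Let
$\tau:=\min\{\alpha_y/\mu,\alpha_z/(1-\mu)\}$. Decrease $\alpha_y$ by $\tau\mu$ and
$\alpha_z$ by $\tau(1-\mu)$, and replace $\alpha b$ by $\alpha b+\tau b'$. The
latter is $\alpha+\tau$ times a point of $K$. We obtain a convex combination of
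the same form in which $y$ or $z$ no longer occurs, contradicting minimality. So
$T$ is empty or lies in a single $U_i$.
\end{proofof}

The correctness of the recursion \eqref{eq:rec} rests on the following separator
theorem.

\begin{theorem}[Miller \cite{Miller}]\label{th:miller}
Consider a triangulation of the two-dimensional sphere with $\nu\geq4$ vertices,
which carry non-negative weights. Its graph has a simple cycle with at most
$\sqrt{8\nu}$ vertices such that, on each of the two sides of the cycle, the
vertices strictly on that side carry at most two thirds of the total weight.
\end{theorem}

\begin{lemma}\label{lem:sound}
Every support $U$ of $\Psi(F,Q,k)$ is a subset of $Q$ such that $F\cup U$ is free.
\end{lemma}
\begin{proof}
We use induction on $k$. If $k=0$, then $U=Q\cap\conv F$, so
$\conv(F\cup U)=\conv F$. If $k\geq1$, there is a cut such that
\[
U=(Q\cap\conv F')\cup U_1\cup\dots\cup U_c,
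\]
where $U_i$ is a support of $\Psi(F',Q_i,\lfloor2k/3\rfloor)$. By induction,
$U_i\subseteq Q_i$ and $F'\cup U_i$ is free. Points of different components are
not adjacent, so Lemma~\ref{lem:split} applies with $K=\conv F'$. It shows that
$\conv(F\cup U)$ is included in $\conv F'\cup\bigcup_i\conv(F'\cup U_i)$. None of
these sets meets the forbidden region. \qed
\end{proof}

\begin{lemma}\label{lem:complete}
Let $U\subseteq Q$ be such that $|U|\leq k$ and $F\cup U$ is free. Then some
support of $\Psi(F,Q,k)$ includes $Q\cap\conv(F\cup U)$.
\end{lemma}
\begin{proof}
We use induction on $k$. For $k=0$, the set $U$ is empty and the claim holds by
definition. Let $k\geq1$, and consider the three-dimensional polytope
$R:=\conv(F\cup U)$. We may remove from $U$ all points that are not vertices of
$R$, since this does not change $R$.

We first choose a cut. Divide every facet of $R$ into triangles by diagonals.
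This gives a triangulation of the sphere $\partial R$ with at most $|F|+k$
vertices, all in $F\cup U$. Give weight one to the points of $U$ and weight zero
to the other vertices, and let $\Gamma$ be a cycle as in Theorem~\ref{th:miller}.
(If $U$ is empty, any triangle will do.) Let $G$ be the vertex set of $\Gamma$.
Every edge $e$ of $\Gamma$ lies in a facet of $R$. Choose one, let $H_e\in\HH$ be
the half-space that includes $R$ and is bounded by the plane of this facet, and
let $\GG$ be the set of these half-spaces. The set $F'=F\cup G$ is a subset of
$F\cup U$ and is therefore free. So $(G,\GG)$ is a cut. Let $Q'$ and
$Q_1,\dots,Q_c$ be the associated sets, and put $U_i:=U\cap Q_i$.

Next, we show that $|U_i|\leq\lfloor2k/3\rfloor$. Fix an interior point $o$ of
$\conv F$. For $z\neq o$, let $\rho(z)$ be the point where the ray from $o$
through $z$ meets $\partial R$. The map $\rho$ is continuous. Suppose that
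$z\neq o$ lies in every half-space of $\GG$, and that $\rho(z)$ lies on an edge $e$
of $\Gamma$. The point $o$ is interior to $H_e$ and $\rho(z)$ is on its boundary,
so the ray leaves $H_e$ at $\rho(z)$. It follows that
\[
z\in[o,\rho(z)]\subseteq\conv F'.
\]
Now let $y,y'\in Q'$ be equal or adjacent. The segment $[y,y']$ lies in every
half-space of $\GG$ and misses $\conv F'$. In particular it misses $o$, and by
what we have just shown, $\rho([y,y'])$ is a connected subset of
$\partial R\setminus\Gamma$. Hence each set $\rho(Q_i)$ lies strictly on one side
of $\Gamma$. As $\rho$ fixes the points of $U$, the bound on $|U_i|$ follows.

Finally, we locate the points of $Q\cap R$. Every half-space of $\GG$ includes
$R$, so
\begin{equation}\label{eq:parts}
Q\cap R=(Q\cap\conv F')\cup\bigcup_{i=1}^c(Q_i\cap R).
\end{equation}
In particular, $R=\conv(F'\cup U_1\cup\dots\cup U_c)$. Let $y\in Q_i\cap R$. Since
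$y\notin\conv F'$, Lemma~\ref{lem:split} gives an index $h$ with
$y\in\conv(F'\cup U_h)$. Choose an affine function $g$ with $g(y)>0$ and $g\leq0$
on $\conv F'$. Then $g(u)>0$ for some $u\in U_h$, so $[y,u]$ misses $\conv F'$.
Thus $y$ and $u$ are equal or adjacent, and $h=i$. We conclude that
$Q_i\cap R\subseteq\conv(F'\cup U_i)$.

The set $F'\cup U_i\subseteq F\cup U$ is free. By induction, some support of
$\Psi(F',Q_i,\lfloor2k/3\rfloor)$ therefore includes $Q_i\cap R$. All coefficients
are non-negative, so no monomials cancel in \eqref{eq:rec}. By \eqref{eq:parts},
the term of our cut has a support that includes $Q\cap R$. \qed
\end{proof}

\begin{proofof}{Proposition~\ref{prop:space}}
All supports of $\Phi_Y$ are free, by Proposition~\ref{prop:plane} and
Lemma~\ref{lem:sound}. Let $U\subseteq Y$ be non-empty and free, with $|U|\leq n$.
If $U$ lies in a plane, it lies in one that is spanned by points of $Y$, and the
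first sum in \eqref{eq:top} has a support that includes it. Otherwise, $U$
includes a set $F$ of four affinely independent points, and
Lemma~\ref{lem:complete} gives a support of $\Psi(F,Y,n)$ that includes $U$. So
$\Phi_Y$ is a covering polynomial.

There are $O(N^4)$ terms in \eqref{eq:top}, so it remains to bound the cost of
evaluating one term $\Psi(F,Y,n)$. We do this recursively, depth first. Define
\[
k_0:=n,\quad k_{i+1}:=\lfloor2k_i/3\rfloor,\qquad
f_0:=4,\quad \ell_i:=\sqrt{8(f_i+k_i)},\quad f_{i+1}:=f_i+\ell_i.
\]
Let $D$ be the first index with $k_D=0$, so that $D\leq1+\log_{3/2}n$. A call at
depth $i$ has third argument $k_i$, and its first argument has at most $f_i$
elements. We have
\[
f_{i+1}\leq f_i+\sqrt{8f_i}+\sqrt{8k_i}
\leq\bigl(\sqrt{f_i}+\sqrt2+(8k_i)^{1/4}\bigr)^2,
\]
and therefore
\[
\sqrt{f_D}\leq2+\sqrt2\,D+(8n)^{1/4}\sum_{i\geq0}(2/3)^{i/4}=O(n^{1/4}).
\]
Hence $\sum_{i<D}\ell_i=f_D-4=O(\sqrt n)$.

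Since $N\geq4$ and $|\HH|\leq N^3/3$, a call at depth $i<D$ examines at most
$((N+1)(|\HH|+1))^{\ell_i}\leq N^{4\ell_i}$ pairs $(G,\GG)$. For each pair, we can
test whether it is a cut, and find $Q\cap\conv F'$ and the components, in
polynomial time by linear programming. Each cut leads to at most $N$ calls. As
$\ell_i\geq1$, the number of calls and of examined pairs at any one depth is at
most $\prod_{i<D}N^{5\ell_i}=N^{O(\sqrt n)}$.

The integers involved stay small. We claim that a call at depth $i$ with second
argument $Q\neq\emptyset$ has value at most $N^{4(f_D-f_i)|Q|}$. This is clear for
$i=D$. For $i<D$, the components are disjoint non-empty subsets of $Q$, so by
downward induction the value is at most
\[
N^{4\ell_i}N^{4(f_D-f_{i+1})|Q|}\leq N^{4(f_D-f_i)|Q|}.
\]
All values thus have polynomial bit length, which gives the time bound. At each
depth we store only the current call, the current cut with its components, a
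partial product and a partial sum. This takes polynomial space.
\end{proofof}

\begin{proofof}{Theorem~\ref{th:main}}
Trivial queries are recognised and answered in polynomial time. Part 1 then
follows from Propositions~\ref{prop:trans} and~\ref{prop:easy}. For the other
parts, replace each variable $x_y$ of $\Phi_{Y_p}$ by the product of the variables
$x_u$ with $u\in P_p$ and $\bar u=y$. This replaces every support by its preimage
in $P_p$. Let $\Phi$ be the sum of the resulting polynomials over $p\in\Pi$. By
Propositions~\ref{prop:slice}, \ref{prop:plane} and~\ref{prop:space}, $\Phi$ is a
covering polynomial for $P$. Algorithm~\ref{alg:main} computes the sum in
\eqref{eq:sum} for this $\Phi$, so it is correct by Theorem~\ref{th:count}. It
performs at most $2^nN^r$ evaluations, one after another. Their cost is given by
Proposition~\ref{prop:plane} if the slice lies in a plane, as it always does when
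$r=3$, and by Proposition~\ref{prop:space} otherwise.
\end{proofof}

For the lower bounds, we go from geometry back to assessments. A
\emph{configuration} in $\R^{d-1}$ consists of non-empty finite sets
$B_1,\dots,B_m$, a finite set $Z$, and a set $O$ of $d$ affinely independent
points with $Z\cap\conv O=\emptyset$. All points are rational. A \emph{solution}
is a set $U\subseteq\bigcup_jB_j$ that meets every $B_j$ and satisfies
$Z\cap\conv(U\cup O)=\emptyset$.

\begin{lemma}\label{lem:embed}
Given a configuration in $\R^{d-1}$, one can compute in polynomial time option sets
$A_1,\dots,A_m$ and $S$ on $d$ states, with $|A_j|=|B_j|$, such that
$S\notin\Ex(\{A_1,\dots,A_m\})$ if and only if there is a solution. Moreover,
$\{A_1,\dots,A_m\}=\A_C$ for a consistent choice function $C$.
\end{lemma}
\begin{proof}
Let $\varphi(y)\in\R^d$ be the vector of barycentric coordinates of $y$ with
respect to $O$. The map $\varphi$ is affine and injective, it sends $O$ to the
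standard basis, and the entries of $\varphi(y)$ sum to one. Put
$A_j:=\varphi(B_j)$ and $S:=\varphi(Z)$. Since $Z$ misses $\conv O$, we have
$S\cap\V_{>0}=\emptyset$. If $m=0$, the empty set is a solution and all claims
follow from Theorem~\ref{th:old}. So let $m\geq1$.

Take $y_j\in B_j$ for every $j$. For $\lambda\in\R^{m,+}$, the entries of
$\sum_j\lambda_j\varphi(y_j)$ have a positive sum, so this option is not below
zero. It is below $\varphi(z)$, with $z\in Z$, if and only if
\[
\varphi(z)=\sum_j\lambda_j\varphi(y_j)+\sum_{o\in O}\mu_o\varphi(o)
\quad\text{for some }\mu_o\geq0.
\]
Summing the entries shows that the coefficients in such an identity add up to
one. Moreover, the identity is impossible for $\lambda=0$, because
$z\notin\conv O$. A suitable $\lambda\in\R^{m,+}$ therefore exists if and only if
$z\in\conv(\{y_1,\dots,y_m\}\cup O)$. Every solution includes one of the form
$\{y_1,\dots,y_m\}$, so Theorem~\ref{th:old} gives the equivalence.

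The same argument with $Z=\emptyset$ shows that the assessment is consistent. No
$A_j$ contains zero, so the assessment equals $\A_C$ for the choice function that
has $C(A_j\cup\{0\})=A_j$ for all $j$ and rejects nothing else. \qed
\end{proof}

We use three known consequences of ETH, in which $f$ is any computable function.
\begin{enumerate}
\item[(H1)] 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ times a
polynomial \cite{IPZ}.
\item[(H2)] In \emph{Grid Tiling with $\leq$}, we are given sets
$M_{i,j}\subseteq\{1,\dots,q\}^2$ for $1\leq i,j\leq k$. The question is whether
there are $(\alpha_{i,j},\beta_{i,j})\in M_{i,j}$ with
$\alpha_{i,j}\leq\alpha_{i+1,j}$ for $i<k$ and $\beta_{i,j}\leq\beta_{i,j+1}$ for
$j<k$. This cannot be decided in time $f(k)q^{o(k)}$; see \cite{MS} and
\cite[Chapter~14]{PA}.
\item[(H3)] In \emph{Multicoloured Clique}, the $q$ vertices of a graph are
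partitioned into $k$ classes, and the question is whether some clique meets every
class. This cannot be decided in time $f(k)q^{o(k)}$ \cite[Chapter~14]{PA}.
\end{enumerate}
We also use the following elementary fact. If an affine function $g$ is
non-negative on a finite set $T$ and $g(z)=0$, then
\begin{equation}\label{eq:face}
z\in\conv T\iff z\in\conv\{y\in T:g(y)=0\}.
\end{equation}

\begin{proofof}{Theorem~\ref{th:lower}}
A tuple as in Theorem~\ref{th:old} can be verified in polynomial time, so the
problem is in coNP. Duplicating a state changes none of the conditions in that
theorem, which gives the last sentence of the statement. By
Lemma~\ref{lem:embed}, it remains to construct suitable configurations. The
parameter $n$ is then at most the number of sets $B_j$. In every construction,
the first coordinate is positive on $Z$ and non-positive on $O$, so
$Z\cap\conv O=\emptyset$. Instances that would give an empty set $B_j$ are
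evidently negative, and we disregard them.

\medskip\noindent\emph{Three states: part 2 and the first half of part 1.}
Let $O:=\{(0,0),(-1,1),(-2,4)\}$. For positive integers $t$ and $q$, consider the
points
\[
y_{i,h}:=\Bigl(i+\frac{h}{3q},\ i^2+\frac{2ih}{3q}\Bigr),
\qquad 1\leq i\leq t,\quad1\leq h\leq q.
\]
The points with the same index $i$ are collinear, and we call them a \emph{group}.
Let $Z$ consist of the midpoints of $y_{i,h}$ and $y_{i,h+1}$, for all $i$ and all
$h<q$. The affine function $g_i(\xi,\eta):=\eta-2i\xi+i^2$ equals $(\xi-i)^2>0$ on
$O$, and
\[
g_i(y_{i',h})=(i'-i)\Bigl(i'-i+\frac{2h}{3q}\Bigr).
\]
This is zero for $i'=i$ and positive otherwise. By \eqref{eq:face}, a set $U$ of
points $y_{i,h}$ satisfies $Z\cap\conv(U\cup O)=\emptyset$ if and only if it has at
most one point in every group.

Given a 3-SAT formula with $t$ variables, take $q=2$, and let the two points of
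group $i$ represent the two literals of variable $i$. Let $B_j$ consist of the
literals of clause $j$. A solution is a set of literals that meets every clause
and contains no complementary pair. It exists if and only if the formula is
satisfiable. This proves coNP-hardness for sets of size at most three and, with
(H1), the first claim of part 2.

Given sets $T_1,\dots,T_q\subseteq\{1,\dots,m\}$ and a bound $t\leq q$, let
$B_j:=\{y_{i,h}:i\leq t,\ j\in T_h\}$ for $j\leq m$. A solution exists if and only
if at most $t$ of the sets $T_h$ cover $\{1,\dots,m\}$. This proves the second
claim of part 2.

\medskip\noindent\emph{Four states: the second half of part 1.}
For $v\in\R^2$, let $\hat v:=(v,\|v\|^2)\in\R^3$ be its \emph{lift}. For every
circle with centre $c$ and radius $\varrho$, there is an affine function $g$ on
$\R^3$ such that
\begin{equation}\label{eq:circle}
g(\hat v)=\|v-c\|^2-\varrho^2\quad\text{for all }v\in\R^2.
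\end{equation}
Let $O$ consist of the lifts of $(-1,0)$, $(-2,0)$, $(-3,0)$ and $(-1,1)$. The first
three span a plane that does not contain the fourth.

Take a 3-SAT formula with exactly three literal occurrences per clause, allowing
repetitions. Represent the occurrences in clause $i\geq1$ by the lifts of $(3i,0)$,
$(3i+1,0)$ and $(3i,1)$, and put the centroid of these three lifts in $Z$. The
circle through the three planar points has centre $(3i+\frac12,\frac12)$ and radius
$1/\sqrt2$. All other planar points that we use lie strictly outside it. By
\eqref{eq:face} and \eqref{eq:circle}, for a set $U$ of occurrences, the centroid
lies in $\conv(U\cup O)$ if and only if $U$ contains all three occurrences of
clause $i$.

Let the sets $B_j$ be all pairs of occurrences of complementary literals. For a
satisfying assignment, the false occurrences in $\bigcup_jB_j$ form a solution.
Conversely, a solution omits an occurrence from every clause, and no two omitted
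occurrences are complementary. Making all omitted occurrences true satisfies the
formula.

\medskip\noindent\emph{Four states: part 3.}
We keep the same $O$. Take an instance of Grid Tiling with $\leq$, and let
$\varepsilon:=1/(10q^2)$. Represent $(\alpha,\beta)\in M_{i,j}$ by the planar point
$(i+\varepsilon\alpha,j+\varepsilon\beta)$, and let $B_{i,j}$ be the set of lifts of
these points. Call two points $v,v'$ from horizontally or vertically neighbouring
cells a \emph{bad pair} if they violate the inequality required between these
cells. Let $Z$ consist of the points $(\hat v+\hat v')/2$ for all bad pairs. A
solution contains the lifts of no bad pair, so choosing one of its points in every
$B_{i,j}$ gives a valid tiling.

Conversely, let $U$ consist of the lifts of the $k^2$ points of a valid tiling, and
let $z=(\hat v+\hat v')/2\in Z$. We treat the case where $v$ and $v'$ belong to the
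cells $(i,j)$ and $(i+1,j)$. For vertical neighbours, the same estimates hold with
the two coordinates exchanged. Let $u$ and $u'$ be the points of the tiling in
these two cells. Take $g$ as in \eqref{eq:circle}, with $c:=(u+u')/2$ and
$\varrho:=\|u'-u\|/2$. We show that $g\geq0$ on $U\cup O$ and that $g(z)<0$.

Any two offsets $\varepsilon(\alpha,\beta)$, or averages of such offsets, are at
distance at most $\sqrt2\,\varepsilon q<0.15$. Hence $\varrho<0.6$. Every integer
point other than $(i,j)$ and $(i+1,j)$ is at distance at least $\sqrt5/2>1.1$ from
$(i+\frac12,j)$. The other points of the tiling are therefore at distance more than
$0.95$ from $c$. The planar points that define $O$ are at distance at least $2$
from $c$, because the first coordinate of $c$ is at least $1$. As
$g(\hat u)=g(\hat u')=0$, we find that $g\geq0$ on $U\cup O$.

Since the tiling is valid, the first coordinate of $u'-u$ is at least $1$, so
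$\varrho^2\geq\frac14$. Since $v,v'$ is a bad pair,
$v'-v=(1+\varepsilon\delta_1,\varepsilon\delta_2)$ with $-q<\delta_1\leq-1$ and
$|\delta_2|<q$. Thus $\|v'-v\|^2\leq1-2\varepsilon+2\varepsilon^2q^2$. By the
parallelogram law,
\begin{align*}
g(z)&=\Bigl\|\frac{v+v'}2-c\Bigr\|^2+\frac{\|v'-v\|^2}4-\varrho^2\\
&\leq2\varepsilon^2q^2+\frac{1-2\varepsilon+2\varepsilon^2q^2}4-\frac14
=-\frac\varepsilon4<0.
\end{align*}
So $z\notin\conv(U\cup O)$, and $U$ is a solution.

The resulting query has $n\leq k^2$ and $L=(kq)^{O(1)}$. An algorithm with running
time $f(n)L^{o(\sqrt n)}$ would therefore contradict (H2).

\medskip\noindent\emph{Five states: part 4.}
Let $\gamma(t):=(t,t^2,t^3,t^4)$ and $O:=\{\gamma(-1),\dots,\gamma(-5)\}$. These five
points are affinely independent, by the Vandermonde determinant. Take an instance
of Multicoloured Clique with vertices $1,\dots,q$. Let $B_j$ be the image under
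$\gamma$ of class $j$, and let $Z$ consist of the points $(\gamma(i)+\gamma(h))/2$
for all distinct non-adjacent vertices $i$ and $h$. There is an affine function $g$
on $\R^4$ with $g(\gamma(t))=(t-i)^2(t-h)^2$. By \eqref{eq:face}, for
$U\subseteq\bigcup_jB_j$, the midpoint of $\gamma(i)$ and $\gamma(h)$ lies in
$\conv(U\cup O)$ if and only if both points are in $U$. The solutions are thus the
images of the cliques that meet every class. Here $n\leq k$ and $L=q^{O(1)}$, so an
algorithm with running time $f(n)L^{o(n)}$ would contradict (H3).
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:dich}}
If $a=1$, every query is trivial. The other polynomial cases are part 1 of
Theorem~\ref{th:main}. In each remaining case, either $d\geq3$ and $a\geq3$, or
$d\geq4$ and $a\geq2$. Hardness then follows from part 1 of
Theorem~\ref{th:lower}, and membership in coNP was shown at the start of its
proof.
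\end{proofof}

\end{document}
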